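# A Short Proof of the Polynomial Solvability of Parametric Minquantile and Maxcovering Planar Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

One facility is to be placed in a fixed polyhedron of the plane to serve $p$ weighted demand points. Distances are either all inflated Euclidean or all polyhedral gauges of bounded size. Carrizosa and Plastria showed that the maxcovering problem for all radii and the minquantile problem for all coverage levels can then be solved in $O(p^4)$ and $O(p^5)$ time respectively. We prove the bound $O(p^4)$ in both cases by one elementary argument: any facility can be slid, in two moves, to one of $O(p^3)$ candidate points without losing demand or increasing its radius. The proof uses no Helly-type theorem and solves no minmax problem. An additional sort lowers both bounds to $O(p^3\log p)$. Time is counted in exact real operations, including square roots.

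**Key Words:** maximal covering, minimal quantile, single facility location, dominating set, Euclidean distance, polyhedral distance

**AMS subject classification:** 90B85, 90C31.

## 1 Introduction

A planner who cannot serve every customer at close range has to trade the service radius against the share of demand served. Two models describe this choice.

1. The *minquantile problem* prescribes the share and asks for the smallest radius.
2. The *maxcovering problem* prescribes the radius and asks for the largest share.

The second was solved for a single Euclidean radius by Drezner (1981) and by Mehrez and Stulman (1982). Carrizosa and Plastria (1998) solved both for all parameter values at once, within a fixed polyhedron. Their main result (Theorems 5.1 and 6.1) gives $O(p^4)$ time for inflated Euclidean distances and $O(p^5)$ time for polyhedral gauges of bounded size. Plastria and Carrizosa (2004) later applied the same bicriterion problem to competitive location.

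Their proof has three stages:

- a reduction to sets of at most three demand points, taken from Carrizosa and Plastria (1995);
- the solution of a constrained minmax problem for each such set, by case analysis or by linear programming;
- a second optimisation over the minmax solutions, which need not be unique.

The shortest alternative known to us is the standard one for LP-type problems (Amenta, 1994; Matoušek, 1995). It removes the third stage by lexicographic tie-breaking, but keeps the first two.

The proof given here needs none of the three. We single out the farthest covered demand point and let the radius be the distance to it. Coverage is then governed by $O(p)$ lines and circles. We move the facility towards that demand point until it meets one of these curves, and then along the curve until it meets another one or can get no closer. Convexity of the distance and the intermediate value theorem show that nothing is lost on the way.

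The ingredients have precedents. Shrinking a covering circle while its centre follows a mediatrix goes back at least to Chrystal (1885). Subdivisions by mediatrices are common in ordered median location (Nickel and Puerto, 2005) and in partial covering (Ohsawa, Plastria and Tamura, 2006). Closest to our Lemma 4.1 is Lemma 2.2 of Petručeņa (2026), which makes the same two moves among circles, towards the origin and then towards a rightmost point, to obtain candidates for a *fixed* radius. What we add is the choice of curves and targets. It makes the radius nonincreasing, and so handles all radii, the constraints and both kinds of distance together.

Section 2 fixes the notation, and section 3 reduces both problems to finding a dominating set. Section 4 constructs such a set, and sections 5 and 6 specialise it to the two kinds of distance, which completes the proof. Section 7 contains complements on which the proof does not depend.

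## 2 Problem formulations

The demand points $a_1,\dots,a_p\in\mathbb R^2$ have weights $w_i>0$ with sum 1. The distance from $x$ to $a_i$ is $f_i(x)=\gamma_i(x-a_i)$, where $\gamma_i$ is a gauge, that is, the Minkowski functional of a compact convex set with the origin in its interior. Thus $f_i$ is convex and continuous, has compact level sets, and is minimal at $a_i$.

The pair $(x,R)$ *covers* $j$ if $f_j(x)\le R$. For $R\ge0$ and $\alpha\in\,]0,1]$ put

$$C(R,x)=\sum_{j:\,f_j(x)\le R}w_j,\qquad Q(\alpha,x)=\min\{R\ge0\mid C(R,x)\ge\alpha\}.$$

Given a nonempty feasible set $X$, the parametric problems $MC$ and $MQ$ ask for the functions

$$C^*(R)=\max_{x\in X}C(R,x),\qquad Q^*(\alpha)=\min_{x\in X}Q(\alpha,x),$$

together with an optimal location for every value of the parameter.

Unless stated otherwise,

$$X=\{x\in\mathbb R^2\mid \ell_1(x)\le0,\dots,\ell_n(x)\le0\}$$

with $\ell_1,\dots,\ell_n$ affine and $n\ge0$ fixed, and one of the following holds.

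- **Inflated Euclidean case:** $f_i(x)=\lambda_i\|x-a_i\|$ with $\lambda_i>0$, for all $i$.
- **Polyhedral case:** $f_i(x)=\max_{e\in E_i}\langle e,x-a_i\rangle$ for all $i$, where $E_i$ consists of the suitably scaled edge normals of the unit ball of $\gamma_i$, and $\operatorname{card}(E_i)$ is bounded by a constant.

These are the settings of the two theorems of Carrizosa and Plastria. Arithmetic operations, comparisons and square roots take unit time. The set $X$ may be unbounded or have empty interior, and no general position is assumed.

## 3 A general algorithm

A pair $(y,z)$ *dominates* $(x,R)$ if $z\le R$ and $C(z,y)\ge C(R,x)$. A finite set $S\subset X\times[0,+\infty[$ is *dominating* if every pair $(x,R)$ with $x\in X$ and $C(R,x)>0$ is dominated by a member of $S$. The usual elimination of dominated solutions turns such a set into a solution of both problems.

**Algorithm 1.**

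**Step 1:** List the triplets $(y,z,C(z,y))$ for all $(y,z)$ in a dominating set.

**Step 2:** Sort them by nondecreasing radius, breaking ties by nonincreasing coverage.

**Step 3:** Keep those whose coverage is positive and exceeds that of every earlier triplet. □

Let $(x_m,z_m,\alpha_m)$, $m=1,\dots,t$, be the triplets kept. Both $z_m$ and $\alpha_m$ increase strictly with $m$. Put $\alpha_0=0$ and $z_{t+1}=+\infty$.

**Theorem 3.1.** *For any gauges and any nonempty $X$ admitting a dominating set, we have $\alpha_t=1$, and $C^*(R)=0$ for $R<z_1$. Moreover, for $m=1,\dots,t$:*

1. *if $z_m\le R<z_{m+1}$, then $C^*(R)=\alpha_m$, attained at $x_m$;*
2. *if $\alpha_{m-1}<\alpha\le\alpha_m$, then $Q^*(\alpha)=z_m$, attained at $x_m$.*

**Proof.**

A listed triplet of positive coverage is dominated by the first triplet with at least that coverage, and the latter is kept. So the kept pairs still form a dominating set. Hence, for $m=0,\dots,t$,

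$$C(R,x)\le\alpha_m\qquad\text{whenever } x\in X \text{ and } R<z_{m+1}.$$

Taking $m=0$ gives $C^*(R)=0$ for $R<z_1$. Taking $m=t$ and $R$ large gives $\alpha_t=1$. Since $C(z_m,x_m)=\alpha_m$, assertion 1 follows as well. Finally, if $\alpha_{m-1}<\alpha\le\alpha_m$, then no radius below $z_m$ achieves coverage $\alpha$, while $(x_m,z_m)$ does. □

## 4 Finding a dominating set

Fix an index $i$ and a finite family $\Phi_i$ of functions

$$\varphi(x)=c\|x\|^2+\langle b,x\rangle+d,$$

with $c=0$ in the polyhedral case. The nonempty zero sets of its nonconstant members will be called *curves*. Each is a line or a circle, possibly of radius zero. On each curve $\Gamma$ choose a point $q_\Gamma$ minimising $f_i$. The set $Y_i$ of *candidate points* consists of

- the point $a_i$,
- the points $q_\Gamma$,
- the points lying on two distinct curves.

We write $x\to y$ if every $\varphi\in\Phi_i$ with $\varphi(x)\le0$ also satisfies $\varphi(y)\le0$.

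**Lemma 4.1.** *For every $x\in\mathbb R^2$ there is $y\in Y_i$ with $f_i(y)\le f_i(x)$ and $x\to y$.*

**Proof.**

Move from $x$ straight towards $a_i$, stopping at the first point on a curve, or at $a_i$ if there is none. Unless we have reached $a_i$, we are now on a curve $\Gamma$. Move along $\Gamma$ towards $q_\Gamma$, by a shortest arc if $\Gamma$ is a circle, stopping at the first point on another curve, or at $q_\Gamma$ if there is none. Either move may have length zero. The final point $y$ belongs to $Y_i$.

Neither move increases $f_i$. On a segment, $f_i$ is convex and is minimal at the target. On a circle, the Euclidean distance to $a_i$ is a nondecreasing function of the angular distance to the nearest point $q_\Gamma$, by the law of cosines.

Suppose that some $\varphi\in\Phi_i$ is nonpositive at the start of a move and positive at its end. Then $\varphi$ vanishes before the end, so its zero set is a curve met before the end. In the first move there is no such curve. In the second it can only be $\Gamma$, and then $\varphi$ is zero at the end. Both cases are contradictory, so $x\to y$. □

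Call $\Phi_i$ *adequate* if it contains $\ell_1,\dots,\ell_n$ and, for every $j$,

$$x\to y\ \text{ and }\ f_j(x)\le f_i(x)\quad\Longrightarrow\quad f_j(y)\le f_i(y). \tag{4.1}$$

**Theorem 4.1.** *If $\Phi_1,\dots,\Phi_p$ are adequate, then*

$$S=\{(y,f_i(y))\mid 1\le i\le p,\ y\in Y_i\cap X\}$$

*is a dominating set. If moreover each $\Phi_i$ has $O(p)$ members, and each member and each $q_\Gamma$ can be computed in constant time, then Algorithm 1 solves $MC$ and $MQ$ in $O(p^4)$ time.*

**Proof.**

Let $x\in X$ and $C(R,x)>0$. Among the indices covered by $(x,R)$ choose $i$ with $f_i(x)$ largest, and take $y\in Y_i$ from Lemma 4.1. Since $\Phi_i$ contains $\ell_1,\dots,\ell_n$, we have $y\in X$. For every covered $j$, (4.1) gives

$$f_j(y)\le f_i(y)\le f_i(x)\le R.$$

Thus $(y,f_i(y))$ dominates $(x,R)$.

Two distinct curves have at most two common points, which are found in constant time. So there are $O(p^3)$ candidates in all. Testing one for membership of $X$ and computing its coverage takes $O(p)$ time. Step 1 therefore takes $O(p^4)$ time, and steps 2 and 3 take $O(p^3\log p)$. □

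## 5 The inflated Euclidean-norm case

**Theorem 5.1.** *For inflated Euclidean distances and a fixed polyhedron $X$, the parametric problems $MC$ and $MQ$ can be solved in $O(p^4)$ time.*

**Proof.**

Let $\Phi_i$ consist of $\ell_1,\dots,\ell_n$ and the functions $f_j^2-f_i^2$ for $j\ne i$. These have the form required in section 4, and (4.1) is immediate. On a line, $q_\Gamma$ is the orthogonal projection of $a_i$. On a circle, it lies on the ray from the centre through $a_i$, and is arbitrary if $a_i$ is the centre. Theorem 4.1 applies. □

**Example 5.1.** Take the data of Carrizosa and Plastria (1998): $X=\mathbb R^2$, demand points $(-10,-10)$, $(10,-10)$, $(10,10)$, $(-10,10)$, and factors $\lambda_i=1,1,2,1$. The location $(-6,-2)$ with radius 13 covers $a_1$ and $a_4$, of which $a_4$ is the farther. Heading for $a_4$, we meet the mediatrix of $a_1$ and $a_4$ at $(-20/3,0)$. We follow it to its point nearest to $a_4$, namely $(-10,0)$, where radius 10 covers the same demand.

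## 6 The polyhedral-gauge case

**Theorem 6.1.** *For polyhedral gauges whose unit balls have a bounded number of edges, and a fixed polyhedron $X$, the parametric problems $MC$ and $MQ$ can be solved in $O(p^4)$ time.*

**Proof.**

Let $\Phi_i$ consist of $\ell_1,\dots,\ell_n$ and the $O(p)$ affine functions

$$x\mapsto\langle e',x-a_j\rangle-\langle e,x-a_i\rangle\qquad(j\ne i,\ e\in E_i,\ e'\in E_j).$$

For $j\neq i$, the inequality $f_j(x)\le f_i(x)$ means that

$$\exists e\in E_i\ \ \forall e'\in E_j:\quad\langle e',x-a_j\rangle-\langle e,x-a_i\rangle\le0. \tag{6.1}$$

If $x\to y$, the same $e$ works at $y$, which proves (4.1).

Along a line, $f_i$ is the maximum of a bounded number of affine functions of one variable and tends to $+\infty$ at both ends. Its minimum is therefore attained at a breakpoint, which gives $q_\Gamma$ in constant time. Theorem 4.1 applies. □

## 7 Further remarks

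As in the two theorems reproved above, our time bounds keep $X$ and the size of the unit balls fixed. We do not consider estimates in which these grow. Convexity of $X$, however, was not needed.

**Remark 7.1.** Theorems 5.1 and 6.1 remain true when $X$ is a fixed finite union of closed polyhedra. Put the defining functions of all the polyhedra into every $\Phi_i$. Then $x\to y$ keeps $y$ in each polyhedron that contains $x$. □

The only expensive part of the algorithm is the computation of the coverages. It can be shared among the candidates on a curve by the familiar sweep, used for a single radius by Drezner (1981). The Euclidean half of the next statement was announced in Carrizosa and Plastria (1998), and we claim no priority for it.

**Theorem 7.1.** *Under the assumptions of Theorem 5.1 or of Theorem 6.1, $MC$ and $MQ$ can be solved in $O(p^3\log p)$ time.*

**Proof.**

The candidates $a_i$ are evaluated directly, in $O(p^2)$ time altogether. Every other point of $Y_i$ lies on a curve.

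Fix $i$ and a curve $\Gamma$. List the $O(p)$ candidates given by $q_\Gamma$ and by the intersections of $\Gamma$ with the other curves. For each $j$, the set $\{y\in\Gamma\mid f_j(y)\le f_i(y)\}$ is a disjoint union of a bounded number of closed intervals or arcs, possibly degenerate or unbounded. They are found in constant time from $f_j^2-f_i^2\le0$ or from (6.1). Give each of them weight $w_j$.

Now $C(f_i(y),y)$ is the total weight of the intervals or arcs containing $y$. Sort their endpoints and the candidates along $\Gamma$, cutting a circle open at some point. At ties put left endpoints first and right endpoints last. A running sum then gives all the coverages, in $O(p\log p)$ time. There are $O(p^2)$ pairs $(i,\Gamma)$, and steps 2 and 3 also take $O(p^3\log p)$ time. □

Carrizosa and Plastria (1998, Theorem 3.1) also describe $C^*$ and $Q^*$ for arbitrary gauges and closed convex $X$, where no explicit time bound is claimed. For completeness we recover this description by the standard LP-type argument mentioned in the introduction. Only here do we use the theorem of Helly (1923): if finitely many convex subsets of the plane have no common point, then some three or fewer of them have none.

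For nonempty $J\subseteq\{1,\dots,p\}$, let $(z_J,y_J)\in\mathbb R^3$ be the least value of $(\max_{j\in J}f_j(x),x)$ over $x\in X$ in the lexicographic order $\prec$. It exists because $X$ is closed and the level sets are compact.

**Theorem 7.2.** *For arbitrary gauges and nonempty closed convex $X$, the pairs $(y_J,z_J)$ such that $\operatorname{card}(J)\le3$ and $f_j(y_J)=z_J$ for all $j\in J$ form a dominating set.*

**Proof.**

Let $(x,R)$, with $x\in X$, cover the nonempty set $I$. Then $(y,z):=(y_I,z_I)$ dominates $(x,R)$. Put

$$T=\{j\in I\mid f_j(y)=z\},\qquad K_j=\{u\in X\mid (f_j(u),u)\prec(z,y)\}.$$

Each $K_j$ is convex, because $f_j$ is convex and $\prec$ is preserved by convex combinations.

If some $u$ belonged to $K_j$ for all $j\in T$, then the points of $]y,u]$ close to $y$ would belong to $K_j$ for all $j\in I$. This follows from convexity when $j\in T$, and from continuity otherwise. It contradicts the minimality of $(z,y)$.

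By Helly's theorem, therefore, $\bigcap_{j\in J}K_j=\emptyset$ for some nonempty $J\subseteq T$ with at most three elements. Since $\max_{j\in J}f_j(y)=z$, this says that $(z_J,y_J)=(z,y)$. □

For each such $J$, the list of Carrizosa and Plastria contains a pair of radius $z_J$ whose coverage is maximal over $\{x\in X\mid f_j(x)=z_J\ \forall j\in J\}$, a set that contains $y_J$. Their list is therefore dominating too, and Theorem 3.1 applies to it.

## References

Amenta, N. (1994). Helly-type theorems and generalized linear programming. *Discrete and Computational Geometry*, **12**, 241-261.

Carrizosa, E. and F. Plastria (1995). On minquantile and maxcovering optimisation. *Mathematical Programming*, **71**, 101-112.

Carrizosa, E. and F. Plastria (1998). Polynomial algorithms for parametric minquantile and maxcovering planar location problems with locational constraints. *Top*, **6**, 179-194.

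Chrystal, G. (1885). On the problem to construct the minimum circle enclosing $n$ given points in a plane. *Proceedings of the Edinburgh Mathematical Society*, **3**, 30-33.

Drezner, Z. (1981). On a modified one-center model. *Management Science*, **27**, 848-851.

Helly, E. (1923). Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, **32**, 175-176.

Matoušek, J. (1995). On geometric optimization with few violated constraints. *Discrete and Computational Geometry*, **14**, 365-384.

Mehrez, A. and A. Stulman (1982). The maximal covering location problem with facility placement on the entire plane. *Journal of Regional Science*, **22**, 361-365.

Nickel, S. and J. Puerto (2005). *Location Theory: A Unified Approach*. Springer, Berlin.

Ohsawa, Y., F. Plastria and K. Tamura (2006). Euclidean push-pull partial covering problems. *Computers and Operations Research*, **33**, 3566-3582.

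Petručeņa, K. (2026). On a unit ball placement problem: covering the most points in fixed dimension. arXiv:2611.41110.

Plastria, F. and E. Carrizosa (2004). Optimal location and design of a competitive facility. *Mathematical Programming*, **100**, 247-265.
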